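\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Ds}{{\mathcal D^\sharp}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\PT}{{\mathcal P}_{\mathcal T}}
\newcommand{\Pad}{{\mathcal P}_{\rm ad}}
\newcommand{\Uad}{{\mathcal U}_{\rm ad}}
\newcommand{\Uadh}{{\mathcal U}_{{\rm ad},h}}
\newcommand{\bu}{\overline u}
\newcommand{\by}{\overline y}
\newcommand{\bp}{\overline p}
\newcommand{\yd}{\overline y_d}
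\newcommand{\tu}{\widetilde u}
\newcommand{\cu}{\check u}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Corrected gradient discretisations for Neumann control]{A correction that makes every gradient discretisation super-convergent for the pure Neumann control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distributed control of a diffusion equation with pure Neumann condition, under box and zero average constraints, on a Lipschitz polytope in dimension $d\le 3$. The control is piecewise constant on a mesh of size $h$ and the state is approximated by a gradient discretisation. Droniou, Nataraj and Shylaja proved a second-order estimate for a post-processed control, assuming in particular that the scheme already super-converges for the linear equation. This assumption cannot simply be deleted. We show that it becomes unnecessary after an explicit correction of the function reconstruction, which keeps the unknowns and the stiffness matrix, and requires additional solves with this matrix. If $\omega$ is the worst gradient error of the original scheme over sources of unit $L^2$ norm, the corrected scheme yields an admissible control at $L^2$ distance $\mathcal O(h^2+\omega^2)$ from the exact optimal control. This holds for every gradient discretisation, for bounded measurable symmetric elliptic coefficients and $L^2$ data, with no condition on the active set or on the shape of the cells. The same accuracy is obtained from the uncorrected scheme by solving one more discrete control problem.
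\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Om\subset\R^d$, $d\le3$, be a bounded connected polytopal domain with Lipschitz boundary, and write $\av(v)$ for the average of $v$ over $\Om$. The problem studied in this paper is
\begin{subequations}\label{model}
\begin{align}
&\min_{u\in\Uad}\ J(u):=\frac12\|y-\yd\|^2+\frac\alpha2\|u\|^2,\quad\text{where}\\
&-\dive(A\nabla y)=u+f\ \text{ in }\Om,\qquad A\nabla y\cdot\mathbf n=0\ \text{ on }\partial\Om,\qquad \av(y)=0,
\end{align}
\end{subequations}
with
\[
\Uad=\{u\in L^2(\Om):\ a\le u\le b,\ \av(u)=0\},\qquad -\infty\le a<0<b\le+\infty .
\]
We use $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and also $\|\cdot\|$ for the norm of operators on $L^2(\Om)$. The parameter $\alpha$ is positive, the data $f,\yd\in L^2(\Om)$ have zero average, and the matrix field $A$ is measurable, bounded, symmetric and uniformly elliptic. These assumptions are in force throughout, and all integrals in the schemes are taken to be exact.

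Droniou, Nataraj and Shylaja \cite{DNS} discretised \eqref{model} with piecewise constant controls and the gradient discretisation method (GDM) \cite{GDM}, a framework that contains many finite element, finite volume and mimetic schemes. Their main results \cite[Theorems 3.5 and 3.6]{DNS} bound the distance between a post-processed discrete control and a post-processed continuous control. The bound is $\mathcal O(h^{2-1/2^*})$, with $2^*$ a Sobolev exponent, and $\mathcal O(h^2)$ if the scheme is $L^\infty$-stable. They require $H^2$ state and adjoint, $H^1$ data, regular meshes, and conditions labelled (A1)--(A4). Conditions (A2) and (A3) are discrete Poincar\'e and Sobolev inequalities, and (A4) concerns the boundary of the active set. Condition (A1) says that \emph{the scheme already super-converges for the linear equation}. It does not follow from the general theory of the GDM, and it fails for some standard schemes.

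Our main purpose is to dispense with (A1). Let $\omega_\D$ be the worst gradient error of a gradient discretisation $\D$ over sources of unit $L^2$ norm. The results are as follows.
\begin{itemize}
\item To every $\D$ we associate a corrected gradient discretisation $\Ds$, with the same unknowns and stiffness matrix, whose $L^2$ error for the linear equation is $\mathcal O(\omega_\D^2)$ (Theorems \ref{th:lift} and \ref{th:square}).
\item With $\Ds$, the scheme of \cite{DNS} yields a post-processed control $\tu_h^\sharp\in\Uad$ such that
\[
\|\bu-\tu^\sharp_h\|\le C(h^2+\omega_\D^2)(\|f\|+\|\yd\|),
\]
where $\bu$ is the optimal control (Theorem \ref{th:I} and Corollary \ref{cor:rates}). None of the additional requirements of \cite{DNS} listed above is needed. In particular, every scheme with $\omega_\D=\mathcal O(h)$ gives a second-order control.
\item The same bound is reached by post-processing the uncorrected scheme. This takes six linear solves and a second discrete control problem, which differs from the first by a linear term in the cost (Theorem \ref{th:II}).
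\item The coefficient of that linear term is equivalent, up to a second-order remainder, to the adjoint error of the uncorrected scheme (Theorem \ref{th:criterion}). It thus decides whether this adjoint super-converges.
\item Some correction is necessary. We give an example with smooth data, on uniform grids, in which the uncorrected post-processed control is only first-order accurate (Proposition \ref{prop:ex}).
\end{itemize}

The post-processing of piecewise constant controls is due to Meyer and R\"osch \cite{MR}. It was carried over to the GDM in \cite{DNSdir,DNS} and to fourth-order equations in \cite{Shy}. Hinze's variational discretisation \cite{Hinze} reaches second order without discretising the control, but also relies on a second-order $L^2$ estimate for the state equation. On that estimate, the closest work is by Droniou and Nataraj \cite{DN}, for Dirichlet conditions; see also \cite{DPD}. They observed numerically that hybrid mimetic mixed (HMM) schemes with off-centre cell points may fail to super-converge. They also proved, under $H^2$ regularity, that a local change of the function reconstruction restores second order for these schemes. We follow their idea of changing only the function reconstruction. Our correction is non-local and more expensive than theirs, but it uses no feature of the scheme and no elliptic regularity.

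Several classical ideas enter the construction. The correction is of defect correction type \cite{Zad,Stetter}, and its error identity is akin to the adjoint error correction of \cite{PG}. Conforming liftings are used in the load of non-conforming methods in \cite{VZ}. Our lifting combines Scott--Zhang projectors \cite{SZ} with the almost orthogonality between levels that underlies multilevel preconditioners \cite{BPX}. Adding a linear term to an approximate cost in order to correct its gradient is the device of \cite{Nash}.

Section \ref{sec:gdm} introduces the corrected gradient discretisation and analyses it for the linear equation. Section \ref{sec:main} states the results on the control problem. Section \ref{sec:ex} contains the examples, which are computed by hand. The longer proofs are collected in an appendix, Section \ref{sec:app}.

\medskip

We end the introduction with the optimality conditions. Set $\langle g_1,g_2\rangle=(Ag_1,g_2)$ for vector fields, and $H^1_\star(\Om)=\{w\in H^1(\Om):\av(w)=0\}$. For $F\in L^2(\Om)$, let $\psi=\G F\in H^1_\star(\Om)$ solve
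\begin{equation}\label{pde}
\langle\nabla\psi,\nabla w\rangle=(F,w)\qquad\forall w\in H^1_\star(\Om).
\end{equation}
The operator $\G$ is self-adjoint on $L^2(\Om)$. If $\Pad$ is the $L^2$ projection on $\Uad$, the optimal control, state and adjoint are characterised by
\begin{equation}\label{kkt}
\by=\G(\bu+f),\qquad \bp=\G(\by-\yd),\qquad \bu=\Pad(-\alpha^{-1}\bp).
\end{equation}
Let $P_{[a,b]}(t)=\min(b,\max(a,t))$. As in \cite[Lemmas 3.9 and 3.10]{DNS}, for $\phi\in L^2(\Om)$,
\begin{equation}\label{proj}
\Pad\phi=P_{[a,b]}(\phi+c),\quad\text{where $c\in\R$ is such that }\av\big(P_{[a,b]}(\phi+c)\big)=0.
\end{equation}
Indeed, such a $c$ exists by the intermediate value theorem, and $u=P_{[a,b]}(\phi+c)$ satisfies $(\phi-u,v-u)=(\phi+c-u,v-u)\le0$ for all $v\in\Uad$. Finally, $J(\bu)\le J(0)$, \eqref{kkt} and \eqref{proj} give
\begin{equation}\label{apriori}
\|\bu\|_{H^1(\Om)}+\|\by\|_{H^1(\Om)}+\|\bp\|_{H^1(\Om)}\le C(\Om,A,\alpha)\,\N,\qquad \N:=\|f\|+\|\yd\|.
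\end{equation}

\section{Corrected GDM for the elliptic Neumann problem}\label{sec:gdm}

\subsection{Gradient discretisations and their accuracy}

We use the notion of \cite[Definition 2.1]{DNS}.

\begin{definition}[Gradient discretisation]
A gradient discretisation (GD) $\D=(X_\D,\Pi_\D,\nabla_\D)$ consists of a finite dimensional real space $X_\D$ and linear maps $\Pi_\D:X_\D\to L^2(\Om)$ and $\nabla_\D:X_\D\to L^2(\Om)^d$ with two properties. First, $(\|\nabla_\D v\|^2+\av(\Pi_\D v)^2)^{1/2}$ is a norm. Second, some $1_\D\in X_\D$ satisfies $\Pi_\D1_\D=1$ and $\nabla_\D1_\D=0$.
\end{definition}

Let $X_{\D,\star}=\{v\in X_\D:\av(\Pi_\D v)=0\}$. The gradient scheme for \eqref{pde} defines $\psi_\D\in X_{\D,\star}$ by
\begin{equation}\label{gs}
\langle\nabla_\D\psi_\D,\nabla_\D v\rangle=(F,\Pi_\D v)\qquad\forall v\in X_{\D,\star}.
\end{equation}
The operator $\G_\D F=\Pi_\D\psi_\D$ is self-adjoint on $L^2(\Om)$. The only measure of accuracy of $\D$ that we need is
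\[
\omega_\D=\sup_{\|F\|\le1}\|\nabla_\D\psi_\D-\nabla\psi\| .
\]

\begin{remark}[First-order schemes]\label{rem:first}
The basic estimate of the GDM \cite[Theorem 2.3]{DNS} bounds $\|\nabla_\D\psi_\D-\nabla\psi\|$ by the consistency and limit-conformity errors of $\D$. For the usual low-order methods on regular meshes of size $h$, with $A$ Lipschitz continuous, these are $\mathcal O(h\|\psi\|_{H^2(\Om)})$ \cite{GDM}. If moreover $\Om$ is convex, then $\omega_\D=\mathcal O(h)$.
\end{remark}

\subsection{The corrected gradient discretisation}

\begin{definition}[Lifting and corrected GD]\label{def:corr}
A lifting of $\D$ is a linear map $E:X_\D\to H^1_\star(\Om)$ such that $\|\nabla Ev\|\le C_E\|\nabla_\D v\|$ for some $C_E$ and all $v$. We set
\[
\omega_E=\sup_{\|F\|\le1}\|\nabla E\psi_\D-\nabla\psi\|.
\]
For $w\in H^1(\Om)$, define $R_\D w\in X_{\D,\star}$ by
\begin{equation}\label{ritz}
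\langle\nabla_\D R_\D w,\nabla_\D v\rangle=\langle\nabla w,\nabla_\D v\rangle\qquad\forall v\in X_{\D,\star}.
\end{equation}
The corrected GD is $\Ds=(X_\D,\Pi_\Ds,\nabla_\D)$, where
\begin{equation}\label{pisharp}
\Pi_\Ds v=\Pi_\D v+\big(Ev-\Pi_\D R_\D Ev\big).
\end{equation}
\end{definition}

The added term is the error that the scheme makes on the known function $Ev$. It has zero average and vanishes for $v=1_\D$. Hence $\Ds$ is a GD, with the same space $X_{\D,\star}$ and the same stiffness matrix as $\D$. Evaluating $\Pi_\Ds v$ takes one solve with this matrix. For a conforming method one may take $Ev=\Pi_\D v-\av(\Pi_\D v)$, and then $\Ds=\D$.

An abstract GD has no mesh on which unknowns could be averaged, so the existence of a good lifting needs a proof. Fix a conforming simplicial mesh $\M_0$ of $\Om$; dependence on $\M_0$ is counted as dependence on $\Om$. Let $(\M_j)_{j\ge0}$ be its uniform refinements. They are nested, conforming and uniformly shape regular, and their simplices have diameters comparable to $2^{-j}$. Let $V_j$ be the space of continuous piecewise affine functions on $\M_j$, and
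\[
\kappa_j=\sup_{\|F\|\le1}\ \inf_{w\in V_j}\|\nabla(\G F-w)\|.
\]
Since $\G:L^2(\Om)\to H^1(\Om)$ is compact and $\bigcup_jV_j$ is dense in $H^1(\Om)$, we have $\kappa_j\to0$. If $\G$ maps $L^2(\Om)$ boundedly into $H^{1+s}(\Om)$ for some $s\in(0,1]$, then $\kappa_j=\mathcal O(2^{-js})$.

\begin{theorem}[A lifting for every GD]\label{th:lift}
There is $C_\Om$, depending only on $\Om$, such that every GD has, for each $m\ge0$, an explicit lifting $E_m$ with values in $V_m$ and
\[
C_{E_m}\le C_\Om,\qquad \omega_{E_m}\le C_\Om(\omega_\D+\kappa_m).
\]
Given the moments of degree at most two of $\nabla_\D v$ on the simplices of $\M_m$, the function $E_mv$ is obtained in $\mathcal O(\dim V_m)$ operations, without solving a linear system.
\end{theorem}

The proof is in Subsection \ref{sec:liftproof}.

\subsection{Error estimate for the corrected scheme}

From now on, $X\lesssim Y$ stands for $X\le CY$ with $C$ determined by $\Om$, $A$, $\alpha$ and upper bounds of $\omega_\D$ and $C_E$. Note that $\omega_E\lesssim1$.

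\begin{theorem}[The correction squares the error]\label{th:square}
For every GD $\D$ and every lifting $E$,
\begin{equation}\label{square}
\|\G_\D-\G\|\lesssim\omega_\D\qquad\text{and}\qquad\|\G_\Ds-\G\|\lesssim\omega_\D(\omega_\D+\omega_E).
\end{equation}
\end{theorem}

\begin{proof}
For $i=1,2$, take $F_i$ with $\|F_i\|\le1$. Let $\psi_i=\G F_i$, and let $\psi_{i,\D}$ and $\psi_{i,\Ds}$ solve \eqref{gs} for $\D$ and $\Ds$. Set
\[
e_i=\nabla\psi_i-\nabla_\D\psi_{i,\D},\qquad \chi_i=\psi_{i,\Ds}-\psi_{i,\D}.
\]
For $v\in X_{\D,\star}$, \eqref{pde} gives $(F_i,Ev)=\langle\nabla\psi_i,\nabla Ev\rangle$, while \eqref{gs} and \eqref{ritz} give $(F_i,\Pi_\D R_\D Ev)=\langle\nabla_\D\psi_{i,\D},\nabla Ev\rangle$. By \eqref{pisharp},
\begin{equation}\label{chi}
\langle\nabla_\D\chi_i,\nabla_\D v\rangle=(F_i,\Pi_\Ds v-\Pi_\D v)=\langle e_i,\nabla Ev\rangle .
\end{equation}
The choice $v=\chi_i$ shows that $\|\nabla_\D\chi_i\|\lesssim\|e_i\|\le\omega_\D$.

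Since $(\G_\D F_1,F_2)=\langle\nabla\psi_1-e_1,\nabla\psi_2-e_2\rangle$, we have
\begin{equation}\label{id1}
((\G_\D-\G)F_1,F_2)=-\langle e_1,\nabla\psi_2\rangle-\langle e_2,\nabla\psi_1\rangle+\langle e_1,e_2\rangle,
\end{equation}
which proves the first estimate. Next, expand $(\G_\Ds F_1,F_2)=\langle\nabla_\D(\psi_{1,\D}+\chi_1),\nabla_\D(\psi_{2,\D}+\chi_2)\rangle$ and use \eqref{chi} in the two cross terms:
\[
((\G_\Ds-\G_\D)F_1,F_2)=\langle e_1,\nabla E\psi_{2,\D}\rangle+\langle e_2,\nabla E\psi_{1,\D}\rangle+\langle\nabla_\D\chi_1,\nabla_\D\chi_2\rangle .
\]
Adding \eqref{id1} gives
\begin{align*}
((\G_\Ds-\G)F_1,F_2)={}&\langle e_1,\nabla(E\psi_{2,\D}-\psi_2)\rangle+\langle e_2,\nabla(E\psi_{1,\D}-\psi_1)\rangle\\
&+\langle e_1,e_2\rangle+\langle\nabla_\D\chi_1,\nabla_\D\chi_2\rangle .
\end{align*}
In absolute value, the first two terms are $\lesssim\omega_\D\omega_E$ and the last two are $\lesssim\omega_\D^2$.
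\end{proof}

By \eqref{chi}, computing $\G_\Ds F$ takes three solves with the stiffness matrix: one for $\psi_\D$, one for $\chi$, and one in $\Pi_\Ds$.

\section{Corrected GDM for the control problem and main results}\label{sec:main}

\subsection{The discrete control problem}

A mesh $\T$ is here any finite partition of $\Om$ into measurable cells of positive measure, and $h=\max_{K\in\T}\diam K$. It need not be related to $\D$. Let $\PT$ be the orthogonal projection on piecewise constant functions, and $\Uadh$ the set of piecewise constant elements of $\Uad$. The discrete adjoint of a control $u$ is
\[
p_\D(u)=\G_\D\big(\G_\D(u+f)-\yd\big).
\]
For $q\in L^2(\Om)$, we denote by $u_h[\D,q]$ the unique solution of
\begin{equation}\label{discrete}
\min_{u\in\Uadh}\ \frac12\|\G_\D(u+f)-\yd\|^2+\frac\alpha2\|u\|^2+(q,u).
\end{equation}
It is the element $u\in\Uadh$ characterised by
\begin{equation}\label{vi}
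(p_\D(u)+q+\alpha u,\,v-u)\ge0\qquad\forall v\in\Uadh .
\end{equation}
For $q=0$ this is the scheme \cite[(3.1)]{DNS}, with the adjoint normalised to have zero average. We write
\[
\bu_h=u_h[\D,0],\qquad \bp_h=p_\D(\bu_h).
\]

\subsection{Super-convergence after correction}

The estimates below are proved in Section \ref{sec:app}. They involve the quantity
\[
\EE=(h^2+\omega_\D^2+\omega_\D\omega_E)\,(\|f\|+\|\yd\|).
\]
Their constants do not depend on $a$, $b$, $f$, $\yd$ or $\T$.

\begin{theorem}[Super-convergence I: corrected scheme]\label{th:I}
Let $\D$ be a GD, $E$ a lifting and $\T$ a mesh. Set
\[
\bu_h^\sharp=u_h[\Ds,0],\quad \by_h^\sharp=\G_\Ds(\bu^\sharp_h+f),\quad \bp^\sharp_h=p_\Ds(\bu_h^\sharp),\quad \tu_h^\sharp=\Pad(-\alpha^{-1}\bp_h^\sharp).
\]
Then
\[
\|\bu-\tu_h^\sharp\|+\|\by-\by_h^\sharp\|+\|\bp-\bp_h^\sharp\|\lesssim\EE .
\]
\end{theorem}

In the second result, only the original GD is used in the optimisation problems.

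\begin{theorem}[Super-convergence II: post-processing of the original scheme]\label{th:II}
Let $\D$ be a GD, $E$ a lifting and $\T$ a mesh. Starting from $\bu_h$, define
\begin{equation}\label{defect}
r=p_\Ds(\bu_h)-p_\D(\bu_h),\qquad \bp_h^{\,r}=p_\D(u_h[\D,r])+r,\qquad \tu_h^{\,r}=\Pad(-\alpha^{-1}\bp_h^{\,r}).
\end{equation}
Then
\[
\|\bu-\tu_h^{\,r}\|+\|\bp-\bp_h^{\,r}\|\lesssim\EE .
\]
\end{theorem}

\begin{corollary}[Rates of convergence]\label{cor:rates}
Let $\tu_h$ be either $\tu_h^\sharp$ or $\tu_h^{\,r}$, computed with the lifting $E_m$ of Theorem \ref{th:lift}.
\begin{itemize}
\item[(i)] For every GD, if $m$ is so large that $\kappa_m\le h+\omega_\D$, then
\[
\|\bu-\tu_h\|\lesssim(h^2+\omega_\D^2)\,\N,\qquad 0\le J(\tu_h)-J(\bu)\lesssim(h^2+\omega_\D^2)^2\,\N^2 .
\]
\item[(ii)] Let $s\in(0,1]$. Assume that $\G$ maps $L^2(\Om)$ boundedly into $H^{1+s}(\Om)$ and that $\omega_\D\le C_0h^s$. Let $m\ge0$ be the least integer with $2^{-m}\le h$. Then
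\[
\|\bu-\tu_h\|\le Ch^{2s}\N,\qquad 0\le J(\tu_h)-J(\bu)\le Ch^{4s}\N^2,
\]
with $C$ depending only on $\Om$, $A$, $\alpha$, $s$ and $C_0$.
\end{itemize}
\end{corollary}

In case (ii), $\dim V_m=\mathcal O(h^{-d})$ is at most proportional to the number of cells of $\T$. The schemes of Remark \ref{rem:first} are covered with $s=1$, whether or not they satisfy (A1).

\subsection{Discussion on the uncorrected post-processing}

The function $r$ in \eqref{defect} is computed from $\bu_h$ by six linear solves. It measures the error of the uncorrected scheme from both sides.

\begin{theorem}[Criterion for the uncorrected scheme]\label{th:criterion}
In the setting of Theorem \ref{th:II}, let $Q$ be either the identity or $\PT$. Then
\[
\|Q(\bp_h-\bp)\|\lesssim\|Qr\|+\EE\qquad\text{and}\qquad\|Qr\|\lesssim\|Q(\bp_h-\bp)\|+\EE .
\]
Hence, along any sequence of discretisations with $\omega_\D$ and $C_E$ bounded and $\EE=\mathcal O(h^2)$, we have $\|Q(\bp_h-\bp)\|=\mathcal O(h^2)$ if and only if $\|Qr\|=\mathcal O(h^2)$.
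\end{theorem}

For comparison with \cite{DNS}, we recall (A1) for functions of zero average. It asks for a constant $C_1$ and a map $w\mapsto w_\T$ from $H^2(\Om)$ to $L^2(\Om)$ such that
\begin{equation}\label{A1}
\begin{aligned}
&\|\G_\D F-(\G F)_\T\|\le C_1h^2\|F\|_{H^1(\Om)}\quad\text{if }F\in H^1_\star(\Om)\text{ and }\G F\in H^2(\Om),\\
&|(w-w_\T,\Pi_\D v)|\le C_1h^2\|w\|_{H^2(\Om)}\|\Pi_\D v\|\quad\text{for all }v\in X_\D,\\
&\|\PT(w-w_\T)\|\le C_1h^2\|w\|_{H^2(\Om)} .
\end{aligned}
\end{equation}

\begin{proposition}[Schemes that satisfy (A1)]\label{prop:A1}
Assume \eqref{A1}, $\omega_\D\le C_0h$, $\by,\bp\in H^2(\Om)$ and $f,\yd\in H^1(\Om)$. Then
\[
\|\bp_h-\bp_\T\|\le Ch^2\mathcal F,\qquad \mathcal F=\|f\|_{H^1(\Om)}+\|\yd\|_{H^1(\Om)}+\|\by\|_{H^2(\Om)}+\|\bp\|_{H^2(\Om)},
\]
with $C$ depending only on $\Om$, $A$, $\alpha$, $C_0$ and $C_1$.
\end{proposition}

The post-processed controls of \cite{DNS} are the images of $-\alpha^{-1}\bp_h$ and $-\alpha^{-1}\bp_\T$ by $P_{[a,b]}$, after a common shift of the adjoints. For first-order schemes, Proposition \ref{prop:A1} therefore recovers the quadratic rate of \cite[Theorem 3.6]{DNS}. The continuous post-processed control in that theorem is shown in \cite[Subsection 3.4]{DNS} to be within $\mathcal O(h)$ of $\bu$. In Theorems \ref{th:I} and \ref{th:II} we use $\Pad$ instead of $P_{[a,b]}$. This costs one scalar equation, see \eqref{proj}. It makes the result admissible and allows a comparison with $\bu$ itself.

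\section{Examples}\label{sec:ex}

\subsection{A correction is necessary}

Let $\Om=(0,1)^d$, $A=\mathrm{Id}$, $\alpha=1$, $f=0$, $a=-\infty$ and $b=+\infty$. Let $\T$ be the grid of cubes of side $\ell=1/n$, $n\ge3$. Set $\varphi(x)=\sqrt2\cos(\pi x_1)$ and $\tau=\pi^{-2}$, so that $\|\varphi\|=1$ and $\G\varphi=\tau\varphi$.

We use the HMM scheme \cite[Subsection 2.2]{DNS} with cell points $x_K\in K$. It has cell and face unknowns, $\Pi_\D v=v_K$ on $K$, and
\[
\langle\nabla_\D v,\nabla_\D w\rangle=\sum_{K\in\T}\Big(|K|\,\overline\nabla_Kv\cdot\overline\nabla_Kw+\sum_{\sigma\subset\partial K}\frac{|\sigma|}{d_{K,\sigma}}\rho_{K,\sigma}(v)\rho_{K,\sigma}(w)\Big).
\]
Here $\overline\nabla_Kv=|K|^{-1}\sum_\sigma|\sigma|v_\sigma\mathbf n_{K,\sigma}$, $\rho_{K,\sigma}(v)=v_\sigma-v_K-\overline\nabla_Kv\cdot(\overline x_\sigma-x_K)$ and $d_{K,\sigma}=\mathrm{dist}(x_K,\sigma)$. The centres of $K$ and $\sigma$ are denoted by $\overline x_K$ and $\overline x_\sigma$. As $\Pi_\D$ is piecewise constant, the post-processed control of \cite{DNS} is $\bu_h$ itself, and
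\begin{equation}\label{linear}
(1+\G^2)\bu=\G\yd,\qquad(1+\G_\D^2)\bu_h=\G_\D\yd .
\end{equation}

\begin{proposition}\label{prop:ex}
In this setting, there is $c>0$ such that the following holds for $n$ large.
\begin{itemize}
\item[(i)] Let $x_K=\overline x_K-\frac\ell4\sin(2\pi\overline x_{K,1})\,(1,0,\dots,0)$ and $\yd=(\tau+\tau^{-1})\varphi$. Then
\begin{equation}\label{bias}
(\bu_h-\bu,\varphi)=\frac{1-\tau^2}{1+\tau^2}\,\frac{\pi\ell}{4}+\mathcal O(\ell^2).
\end{equation}
The $L^2$ distance from $\bu_h$ to $\PT\bu$, and to the piecewise constant function with values $\bu(x_K)$, is at least $c\ell$.
\item[(ii)] Let $x_K=\overline x_K$ and $\yd=(\varphi-\PT\varphi)/\|\varphi-\PT\varphi\|$. Then the discrete control, state and adjoint vanish, whereas $\|\bu\|\ge c\ell$.
\end{itemize}
\end{proposition}

Thus, without a correction, (A1) cannot be dropped even for smooth data and inactive constraints. Nor can the $H^1$ norms of the data be replaced by $L^2$ norms, even with centred cell points. In both cases Corollary \ref{cor:rates}(ii) gives an error $\mathcal O(\ell^2)$ after correction.

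\begin{proof}
(i) We first reduce to $d=1$. For a source depending only on $x_1$, extend the one-dimensional discrete solution $v$ to every row of cubes. On the faces of $K$ parallel to the first axis, give it the value $v_K+g_K(\overline x_{K,1}-x_{K,1})$, where $g_K$ is the one-dimensional $\overline\nabla_Kv$. Then $\overline\nabla_Kv=(g_K,0,\dots,0)$, and $\rho_{K,\sigma}(v)=0$ on these faces. Equation \eqref{gs} becomes a sum over the rows of one-dimensional equations, and is therefore satisfied. Hence $\G_\D$ acts on functions of $x_1$ as in dimension one.

Let $d=1$, with cell points $t_1<\dots<t_n$, and set $t_0=0$, $t_{n+1}=1$. Between a cell point and an adjacent face, $\nabla_\D v$ is the difference quotient of $v$. Let $\av(F)=0$, so that \eqref{gs} holds for all $v\in X_\D$. Test it with the vector equal to $1$ to the left of such an interval and to $0$ to its right. This gives
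\[
\nabla_\D\psi_\D=-\int_0^{i\ell}F=\psi'(i\ell)\quad\text{on }(t_i,t_{i+1}),\qquad0\le i\le n.
\]
Hence $\omega_\D=\mathcal O(\ell)$, and $B=\G_\D-\G$ has norm $\mathcal O(\ell)$ by Theorem \ref{th:square}.

Set $c_i=\cos(2\pi i\ell)$. For $F=\varphi$ we have $\psi'(i\ell)^2=\tau(1-c_i)$, which vanishes for $i=0$ and $i=n$. For $0<i<n$ we have $t_{i+1}-t_i=\ell(1-\frac12\sin(\pi\ell)c_i)$. Therefore
\[
(\G_\D\varphi,\varphi)=\tau\ell\sum_{i=0}^{n-1}\Big(1-\frac{\sin(\pi\ell)}2c_i\Big)(1-c_i)=\tau+\frac\tau4\sin(\pi\ell),
\]
that is, $(B\varphi,\varphi)=\frac\tau4\sin(\pi\ell)$.

By \eqref{linear}, $\bu=\varphi$, and $z=\bu_h-\bu$ solves $(1+\G_\D^2)z=B\yd-(\G B+B\G+B^2)\varphi$. Thus $\|z\|=\mathcal O(\ell)$, and the inner product with $\varphi$ gives
\[
(1+\tau^2)(z,\varphi)=(\tau^{-1}-\tau)(B\varphi,\varphi)+\mathcal O(\ell^2).
\]
This is \eqref{bias}. Finally, $(\PT\bu-\bu,\varphi)=\mathcal O(\ell^2)$, and the function $w$ with values $\bu(x_K)$ satisfies
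\[
(w-\bu,\varphi)=-\frac\ell4\int_0^1\sin(2\pi t)\varphi'(t)\varphi(t)\,dt+\mathcal O(\ell^2)=\frac{\pi\ell}8+\mathcal O(\ell^2).
\]
Since $(1-\tau^2)/(1+\tau^2)>1/2$, both lower bounds follow from \eqref{bias}.

(ii) The target is orthogonal to piecewise constant functions, so the discrete solution is zero. On the other hand,
\[
\|\bu\|\ge(\bu,\varphi)=\frac{\tau}{1+\tau^2}(\yd,\varphi)=\frac{\tau}{1+\tau^2}\|\varphi-\PT\varphi\|\ge c\ell.\qedhere
\]
\end{proof}

\subsection{The order two is optimal for $L^2$ data}

Take general $\Om$, $A$ and $\alpha$, with $f=0$ and infinite bounds, and let $N=\dim X_\D$. Both $\tu^\sharp_h$ and $\tu_h^{\,r}$ lie in $W=\Pi_\D X_\D+\Pi_\Ds X_\D$, which has dimension at most $2N$ and does not depend on $\yd$. By the min--max principle, the $2N+1$ largest eigenvalues of $\G$ are at least $cN^{-2/d}$, with $c=c(\Om,A)>0$. In the span of the corresponding eigenfunctions, there is $\yd$ of unit norm for which $\bu=\G(\alpha+\G^2)^{-1}\yd$ is orthogonal to $W$. The error is then at least
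\[
\|\bu\|\ge c\,(\alpha+\|\G\|^2)^{-1}N^{-2/d}.
\]
For schemes with $N=\mathcal O(h^{-d})$, the bound $Ch^2\N$ therefore cannot be improved.

\section{Appendix}\label{sec:app}

\subsection{Construction of the lifting}\label{sec:liftproof}

\begin{proof}[Proof of Theorem \ref{th:lift}]
In this proof, all constants depend only on $\Om$. We construct a linear map $\mathcal K:L^2(\Om)^d\to V_m$ such that
\begin{equation}\label{K}
\|\nabla\mathcal Kg\|\lesssim\|g\|\quad\forall g\in L^2(\Om)^d,\qquad\nabla\mathcal K\nabla w=\nabla w\quad\forall w\in V_m .
\end{equation}
We then set $E_mv=\mathcal K\nabla_\D v-\av(\mathcal K\nabla_\D v)$. The bound on $C_{E_m}$ is immediate. The bound on $\omega_{E_m}$ follows from the identity
\[
\nabla E_m\psi_\D-\nabla\psi=\nabla\mathcal K(\nabla_\D\psi_\D-\nabla w)+\nabla(w-\psi)\qquad\forall w\in V_m .
\]

\textbf{Step 1}: multilevel decomposition.

Let $\lambda_{j,z}$ be the hat function of a vertex $z$ of $\M_j$. Choose a simplex $T\in\M_j$ containing $z$ and set $\theta_{j,z}=\frac{d+1}{|T|}((d+2)\lambda_{j,z}-1)\mathbf 1_T$. Then $(w,\theta_{j,z})=w(z)$ whenever $w$ is affine on $T$. So $Q_jw=\sum_z(w,\theta_{j,z})\lambda_{j,z}$ is a projector onto $V_j$. With $Q_{-1}w=\av(w)$, we have
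\[
(Q_j-Q_{j-1})w=\sum_z(w,\mu_{j,z})\lambda_{j,z},
\]
where $\mu_{0,z}=\theta_{0,z}-|\Om|^{-1}$ and $\mu_{j,z}=\theta_{j,z}-\sum_{z'}\lambda_{j-1,z'}(z)\theta_{j-1,z'}$ for $j\ge1$.

The function $\mu_{j,z}$ is piecewise affine on $\M_j$, satisfies $|\mu_{j,z}|\lesssim2^{jd}$, and has zero integral. For $j\ge1$ it is orthogonal to affine functions, since $Q_j$ and $Q_{j-1}$ preserve them. It is supported in a union $U_{j,z}$ of a bounded number of simplices of $\M_j$, which contains $z$ and is connected through faces. For $j=0$, take $U_{0,z}=\overline\Om$. For $j\ge1$, take all simplices of $\M_{j-1}$ that touch a given simplex of $\M_{j-1}$ containing $z$; in a Lipschitz domain, the simplices around a vertex are connected through faces.

\textbf{Step 2}: expressing the coefficients through the gradient.

We use two kinds of fields, extended by zero. If $T$ and $T'$ share a face, with opposite vertices $\zeta$ and $\zeta'$, consider the field equal to $(x-\zeta)/(d|T|)$ on $T$ and to $-(x-\zeta')/(d|T'|)$ on $T'$. Its divergence in $\R^d$ is $\mathbf 1_T/|T|-\mathbf 1_{T'}/|T'|$. If $\zeta,\zeta'$ are two vertices of $T$, the field $\lambda_{j,\zeta}\lambda_{j,\zeta'}(\zeta-\zeta')\mathbf 1_T$ has zero normal trace on $\partial T$, and its divergence is $(\lambda_{j,\zeta'}-\lambda_{j,\zeta})\mathbf 1_T$.

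Fields of the first kind, placed along a spanning tree of the simplices of $U_{j,z}$, reproduce the averages of $-\mu_{j,z}$ on these simplices. Fields of the second kind reproduce the remainder, which is affine with zero average on each simplex. We obtain a field $\mathbf b_{j,z}$ supported in $U_{j,z}$, piecewise of degree at most two on $\M_j$, such that
\[
|\mathbf b_{j,z}|\lesssim2^{j(d-1)},\qquad(\nabla w,\mathbf b_{j,z})=(w,\mu_{j,z})\quad\forall w\in H^1(\Om).
\]
Taking $w$ affine shows that $\int_\Om\mathbf b_{j,z}=0$ for $j\ge1$. Define
\begin{equation}\label{defK}
\mathcal Kg=\sum_{j=0}^m\sum_z(g,\mathbf b_{j,z})\lambda_{j,z}.
\end{equation}
For $g=\nabla w$ the sum telescopes to $Q_mw-\av(w)$, which gives the second part of \eqref{K}.

\textbf{Step 3}: almost orthogonality.

Let $(\mathbf e_{j,z})$ be one of the two families
\[
\mathbf e^{(1)}_{j,z}=2^{j(d/2-1)}\nabla\lambda_{j,z},\qquad\mathbf e^{(2)}_{j,z}=2^{j(1-d/2)}\mathbf b_{j,z}.
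\]
Each $\mathbf e_{j,z}$ is piecewise of degree at most two on $\M_j$, satisfies $\|\mathbf e_{j,z}\|\lesssim1$, and is supported in a ball $B_{j,z}=B(z,C2^{-j})$. It has zero integral if $j\ge1$ and $B_{j,z}\subset\Om$. For fixed $j$, the balls have bounded overlap. We claim that, for finite sums,
\begin{equation}\label{bessel}
\Big\|\sum_{j,z}c_{j,z}\mathbf e_{j,z}\Big\|^2\lesssim\sum_{j,z}c_{j,z}^2 .
\end{equation}
Set $\Phi_j=\sum_zc_{j,z}\mathbf e_{j,z}$ and $\gamma_j^2=\sum_zc_{j,z}^2$. By bounded overlap, $\Phi_j$ and all its partial sums have norm $\lesssim\gamma_j$. Let $i<j$ and write $\Phi_j=\Phi_j'+\Phi_j''$, where $\Phi'_j$ collects the $z$ for which $B_{j,z}$ lies in a single simplex of $\M_i$.

For these $z$, the field $\mathbf e_{j,z}$ has zero integral. The Poincar\'e inequality on $B_{j,z}$ and the inverse inequality on $\M_i$ give
\[
|(\Phi_i,\Phi_j')|\lesssim2^{-j}\sum_z|c_{j,z}|\,\|\nabla\Phi_i\|_{L^2(B_{j,z})}\lesssim2^{i-j}\gamma_i\gamma_j ,
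\]
where the sum runs over these $z$ only. The field $\Phi_j''$ is supported in the set $\Sigma$ of points of $\Om$ within distance $2C2^{-j}$ of the faces of $\M_i$, boundary faces included. For $T\in\M_i$ we have $|\Sigma\cap T|\lesssim2^{i-j}|T|$ and $\|\Phi_i\|^2_{L^\infty(T)}\lesssim|T|^{-1}\|\Phi_i\|_{L^2(T)}^2$. Hence
\[
|(\Phi_i,\Phi_j'')|\le\|\Phi_i\|_{L^2(\Sigma)}\|\Phi_j''\|\lesssim2^{(i-j)/2}\gamma_i\gamma_j .
\]
Thus $|(\Phi_i,\Phi_j)|\lesssim2^{-|i-j|/2}\gamma_i\gamma_j$ for all $i,j$, and \eqref{bessel} follows by summation.

\textbf{Step 4}: conclusion.

We have $\nabla\mathcal Kg=\sum_{j\le m}\sum_z(g,\mathbf e^{(2)}_{j,z})\mathbf e^{(1)}_{j,z}$. Apply \eqref{bessel} to the first family, and its dual form to the second:
\[
\|\nabla\mathcal Kg\|^2\lesssim\sum_{j\le m}\sum_z(g,\mathbf e_{j,z}^{(2)})^2\lesssim\|g\|^2 .
\]
This proves \eqref{K}. To evaluate \eqref{defK}, sum the moments of $g$ from fine to coarse levels, form each coefficient from a bounded number of moments, and accumulate the sum from coarse to fine levels. Level $j$ takes $\mathcal O(2^{jd})$ operations, so the total is $\mathcal O(2^{md})=\mathcal O(\dim V_m)$.
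\end{proof}

\subsection{The effect of piecewise constant controls}

The discrete controls will be compared with
\[
\cu=\Pad(-\alpha^{-1}\PT\bp),
\]
which belongs to $\Uadh$ by \eqref{proj}. It replaces the interpolant of $\bu$ at the centroids used in \cite{MR,DNS}, which in general does not have zero average.

\begin{lemma}\label{lem:poinc}
For every mesh and every $v\in H^1(\Om)$, $\|v-\PT v\|\lesssim h\|\nabla v\|$.
\end{lemma}

\begin{proof}
We may assume that $\av(v)=0$, and extend $v$ to $\R^d$ with $\|\nabla v\|_{L^2(\R^d)}\lesssim\|\nabla v\|$. Let $v^h(x)$ be the average of $v$ on $B(x,h)$, and $M(x)$ the average of $|\nabla v|$ on $B(x,2h)$. Then $\|v-v^h\|\lesssim h\|\nabla v\|$ and $\|M\|\lesssim\|\nabla v\|$. On the closed ball $\overline B(x,h)$, which contains the cell of $x$, we have $|\nabla v^h|\le2^dM(x)$. Hence $|v^h-\PT v^h|\le2^dhM$. To conclude, use $\|v-\PT v\|\le\|v-\PT v^h\|$.
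\end{proof}

We need the following known facts. Let $L$ be the self-adjoint operator on $L^2(\Om)$ defined by the form $\langle\nabla\cdot,\nabla\cdot\rangle$ on $H^1(\Om)$. The semigroup $H_t=e^{-tL}$ has a symmetric kernel $k_t\ge0$ with $\int_\Om k_t(x,z)\,dz=1$. There are $c,C>0$, depending only on $\Om$ and $A$, such that
\begin{equation}\label{heat}
c\,t^{-d/2}e^{-C|x-z|^2/t}\le k_t(x,z)\le C\,t^{-d/2}\qquad\text{for }x,z\in\Om,\ 0<t\le t_0:=(\diam\Om)^2 .
\end{equation}
These follow from the two-sided Gaussian bounds for the Neumann heat kernel on inner uniform domains \cite[Chapters 2 and 3]{GSC}. Bounded Lipschitz domains are in this class, and their geodesic distance is comparable to the Euclidean one.

If $\av(F)=0$ and $\phi-\G F$ is constant, then $L\phi=F$, and so
\begin{equation}\label{duhamel}
\phi-H_t\phi=\int_0^tH_{t'}F\,dt' .
\end{equation}
By \eqref{heat}, $\|H_tF\|_{L^\infty(\Om)}\lesssim t^{-d/4}\|F\|$ for $t\le t_0$. Since $d\le3$, \eqref{duhamel} with $t=t_0$ gives $\|\G F\|_{L^\infty(\Om)}\lesssim\|F\|$. As $\G$ is self-adjoint and vanishes on constants, duality yields
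\begin{equation}\label{L1}
\|\G F\|\lesssim\|F\|_{L^1(\Om)}\qquad\forall F\in L^2(\Om).
\end{equation}

The next lemma takes the place of (A4). Its proof is in the spirit of the semigroup proof of Kato's inequality.

\begin{lemma}\label{lem:gap}
Let $F\in L^2(\Om)$ have zero average and let $\phi-\G F$ be constant. For every mesh,
\[
\|\PT(\phi^+)-(\PT\phi)^+\|_{L^1(\Om)}\lesssim h^2\|F\|_{L^1(\Om)} .
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\sum_K\beta_K$, where $\beta_K=\min(\int_K\phi^+,\int_K\phi^-)$. Take $t=h^2\le t_0$. The operator $H_t$ preserves positivity and integrals, and is a contraction in $L^1(\Om)$. By \eqref{duhamel},
\begin{align*}
2\int_\Om\min(H_t\phi^+,H_t\phi^-)&=\int_\Om\big(H_t|\phi|-|H_t\phi|\big)\\
&=\|\phi\|_{L^1(\Om)}-\|H_t\phi\|_{L^1(\Om)}\le h^2\|F\|_{L^1(\Om)} .
\end{align*}
Choose $z_K\in K$ for each cell. If $x\in B(z_K,h)$, then $|x-z|\le2h$ for all $z\in K$. The lower bound in \eqref{heat} therefore gives, for both signs and $x\in\Om$,
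\[
h^{-d}\sum_K\beta_K\mathbf 1_{B(z_K,h)}(x)\lesssim H_t\phi^\pm(x).
\]
Take the minimum over the two signs and integrate over $\Om$. As $\Om$ is Lipschitz, $h^d\lesssim|\Om\cap B(z_K,h)|$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:cu}
For every mesh, $\|\cu-\bu\|\lesssim h\N$ and $\|\G(\cu-\bu)\|\lesssim h^2\N$.
\end{lemma}

\begin{proof}
Since $\Pad$ is non-expansive, the first bound follows from Lemma \ref{lem:poinc} and \eqref{apriori}.

By \eqref{proj}, $\bu=P_{[a,b]}(\phi)$ with $\phi=c-\alpha^{-1}\bp$, and $\cu=P_{[a,b]}(\PT\phi+c')$, for some constants $c,c'$. Let $w=P_{[a,b]}(\PT\phi)$. We have $P_{[a,b]}(t)=t+(a-t)^+-(t-b)^+$, where a term with an infinite bound is zero. Lemma \ref{lem:gap}, applied to $a-\phi$ and $\phi-b$, gives
\[
\|w-\PT\bu\|_{L^1(\Om)}\lesssim h^2\N .
\]
The function $\cu-w$ has constant sign, because $P_{[a,b]}$ is monotone. Both $\cu$ and $\PT\bu$ have zero average. Hence
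\[
\|\cu-w\|_{L^1(\Om)}=\Big|\int_\Om(\cu-w)\Big|=\Big|\int_\Om(\PT\bu-w)\Big|\lesssim h^2\N .
\]
By \eqref{L1}, $\|\G(\cu-\PT\bu)\|\lesssim h^2\N$. Finally, for $F\in L^2(\Om)$, Lemma \ref{lem:poinc} and \eqref{apriori} give
\[
(\G(\bu-\PT\bu),F)=(\bu-\PT\bu,\ \G F-\PT\G F)\lesssim h^2\N\|F\|.\qedhere
\]
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $\D$ be a GD, $q\in L^2(\Om)$, $u=u_h[\D,q]$ and $\delta=p_\D(\bu)+q-\bp$. Then
\begin{align}
p_\D(u)+q-\bp&=\delta+\G_\D^2(u-\bu),\label{s1}\\
\|\G_\D(\cu-\bu)\|&\lesssim h(h+\|\G_\D-\G\|)\N,\label{s2}\\
\|u-\cu\|+\|\G_\D(u-\bu)\|&\lesssim\|\PT\delta\|+h(h+\|\G_\D-\G\|)\N,\label{s3}
\end{align}
with constants depending only on $\Om$, $A$ and $\alpha$.
\end{lemma}

\begin{proof}
Identity \eqref{s1} follows from the definition of $p_\D$, and \eqref{s2} from Lemma \ref{lem:cu}. The function $e=u-\cu$ is piecewise constant. The definition of $\cu$ and \eqref{vi} therefore give
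\[
(\bp+\alpha\cu,e)\ge0,\qquad(p_\D(u)+q+\alpha u,e)\le0 .
\]
Subtract these inequalities and insert \eqref{s1}:
\[
\alpha\|e\|^2+\|\G_\D e\|^2\le-(\PT\delta,e)-(\G_\D(\cu-\bu),\G_\D e).
\]
Young's inequality and \eqref{s2} yield \eqref{s3}.
\end{proof}

\subsection{Proofs of the main results}

By Theorem \ref{th:square}, $\|\G_\D\|+\|\G_\Ds\|\lesssim1$. By \eqref{kkt},
\[
p_\D(\bu)-\bp=\G_\D(\G_\D-\G)(\bu+f)+(\G_\D-\G)(\by-\yd),
\]
and the same identity holds for $\Ds$. With \eqref{apriori} and \eqref{square}, this gives
\begin{equation}\label{consist}
\|p_\D(\bu)-\bp\|\lesssim\omega_\D\N,\qquad\|p_\Ds(\bu)-\bp\|\lesssim\EE .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:I}]
Apply Lemma \ref{lem:stab} to $\Ds$ with $q=0$. By \eqref{consist}, $\|\delta\|\lesssim\EE$. Since $h\le\diam\Om$, \eqref{square} and \eqref{s3} give $\|\G_\Ds(\bu_h^\sharp-\bu)\|\lesssim\EE$. The adjoint estimate follows from \eqref{s1}, and the state estimate from
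\[
\by_h^\sharp-\by=\G_\Ds(\bu^\sharp_h-\bu)+(\G_\Ds-\G)(\bu+f).
\]
Finally, $\|\tu_h^\sharp-\bu\|\le\alpha^{-1}\|\bp_h^\sharp-\bp\|$, because $\Pad$ is non-expansive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:II}]
Lemma \ref{lem:stab} with $q=0$, \eqref{consist} and Lemma \ref{lem:cu} give the basic estimate $\|\bu_h-\bu\|\lesssim(h+\omega_\D)\N$. For $q=r$, the function $\delta$ of Lemma \ref{lem:stab} is
\[
\delta_r=p_\D(\bu)+r-\bp=(\G_\D^2-\G_\Ds^2)(\bu-\bu_h)+\big(p_\Ds(\bu)-\bp\big).
\]
By \eqref{square}, $\|\G_\D^2-\G_\Ds^2\|\lesssim\omega_\D$. Hence
\begin{equation}\label{deltar}
\|\delta_r\|\lesssim\omega_\D(h+\omega_\D)\N+\EE\lesssim\EE .
\end{equation}
Since $h(h+\omega_\D)\N\lesssim\EE$, \eqref{s1} and \eqref{s3} give $\|\bp_h^{\,r}-\bp\|\lesssim\EE$. The control estimate follows as in the previous proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
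By Theorem \ref{th:lift}, $\EE\lesssim(h^2+\omega_\D^2+\kappa_m^2)\N$. This gives the control estimates in both cases. Let $p$ be the adjoint from which $\tu_h$ is computed, and $z=\tu_h-\bu$. Since $\tu_h=\Pad(-\alpha^{-1}p)$, we have $J(\tu_h)\ge J(\bu)$ and $(p+\alpha\tu_h,z)\le0$. Therefore
\begin{align*}
J(\tu_h)-J(\bu)&=(\bp+\alpha\bu,z)+\frac\alpha2\|z\|^2+\frac12\|\G z\|^2\\
&\le(\bp-p,z)+\frac12\|\G z\|^2\lesssim\EE^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:criterion}]
For $q=0$, the function $\delta$ of Lemma \ref{lem:stab} is $\delta_r-r$. By \eqref{s1} and \eqref{deltar},
\begin{equation}\label{two}
\|Q(\bp_h-\bp)+Qr\|\lesssim\|\G_\D(\bu_h-\bu)\|+\EE .
\end{equation}
By \eqref{s3} and \eqref{deltar}, the right-hand side is $\lesssim\|\PT r\|+\EE\le\|Qr\|+\EE$. This proves the first inequality.

By \eqref{vi} and \eqref{proj}, $\bu_h=\Pad(-\alpha^{-1}\PT\bp_h)$, so that $\|\bu_h-\cu\|\le\alpha^{-1}\|Q(\bp_h-\bp)\|$. With \eqref{s2}, the right-hand side of \eqref{two} is therefore also $\lesssim\|Q(\bp_h-\bp)\|+\EE$. This proves the second inequality.
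\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:A1}]
Here the constants also depend on $C_0$ and $C_1$. Write
\[
p_\D(\bu)-\bp_\T=\G_\D\big(\G_\D(\bu+f)-\by_\T\big)+\G_\D(\by_\T-\by)+\big(\G_\D(\by-\yd)-\bp_\T\big).
\]
The first and third terms have norm $\lesssim h^2\mathcal F$, by the first line of \eqref{A1} and \eqref{apriori}. So does the second, by the second line of \eqref{A1} and the identity $(\G_\D(\by_\T-\by),F)=(\by_\T-\by,\G_\D F)$. The third line of \eqref{A1} now gives $\|\PT(p_\D(\bu)-\bp)\|\lesssim h^2\mathcal F$. By \eqref{s3} with $q=0$ and \eqref{square}, the function $\bp_h-p_\D(\bu)=\G_\D^2(\bu_h-\bu)$ has norm $\lesssim h^2\mathcal F$. The triangle inequality concludes the proof.
\end{proof}

\end{document}
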